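# LINEAR GROWTH DOES NOT PROTECT AGAINST ADAPTIVE WITNESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In explanation-assisted learning, each positive training bag arrives with one of its positive instances, which may be selected using earlier records. Classes of VC dimension one, that is, classes with at most $n+1$ patterns on $n$ instances, are known to tolerate such selection. We show that this guarantee fails with $3n$ patterns. We construct a class with at most $3n$ patterns that needs $\Omega(\log^* b/\epsilon)$ examples for error $\epsilon$ on bags of size at most $b$. It is therefore not PAC learnable on arbitrary finite bags. More generally, let $\varphi\ge3$ be nondecreasing and $O(n^\alpha)$ for some $\alpha<1$. At fixed small error and fixed confidence, the worst-case sample complexity over classes with at most $n\varphi(n)$ patterns is, up to constant factors, the number of iterations of $\varphi+\log$ that reduce $b$ to a constant. It is $\Theta(\log^*b)$ for the growth bound $3n$ and $\Theta(\log\log b)$ for $3n^{1+\alpha}$ with $0<\alpha<1$.

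## 1 INTRODUCTION

In multiple-instance learning, a bag is positive when it contains a positive instance (Dietterich et al., 1997). An annotator can justify a positive label by pointing to such an instance, called a *witness*. Anonymous (2026) showed that the value of these witnesses depends on how they are selected. If the selection rule is fixed, the sample complexity is independent of the bag size. If the provider is *causal*, meaning that it may consult earlier records, this independence holds at VC dimension one but can fail at dimension two. Their lower bound for bags of size $b$ is $\Omega(\sqrt{\log b}/\epsilon)$.

These two cases are far apart in the number of patterns they allow. VC dimension one permits $n+1$ patterns on $n$ instances, while dimension two permits about $n^2/2$. The positive result could plausibly be a consequence of linear growth alone. It is equally plausible that the negative result survives with far fewer patterns. This leads to our question:

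> *How many patterns does a class need before adaptive witness selection becomes costly, and how does the cost grow with that number?*

We show that neither extension holds. Between the two known results lies a scale of iterated logarithms.

### 1.1 Our contributions

Let $\Pi(n)$ be the growth function of the instance class. Throughout, the failure probability is $1/8$ and $0<\epsilon\le1/16$.

- **An unlearnable class with $\Pi(n)\le3n$.** One countable class with this growth and VC dimension at most two needs $\Omega(\log^*b/\epsilon)$ causal records (Corollary 3.2).
- **A lower bound for general growth profiles.** Let $\varphi\ge3$ be nondecreasing and $O(n^\alpha)$ with $\alpha<1$. Let $\Phi^*(b)$ count the iterations of $\varphi+\log$ that reduce $b$ to a constant. Some class with $\Pi(n)\le n\varphi(n)$ needs $\Omega(\Phi^*(b)/\epsilon)$ causal records (Section 3).
- **An upper bound that matches in $b$.** Every class with that growth is learnable from $O((\Phi^*(b)+\log(1/\epsilon))/\epsilon)$ causal records (Section 4). In particular, no class with growth $O(n^{2-\eta})$, $\eta>0$, exhibits the $\sqrt{\log b}$ rate.

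| Bound on $\Pi(n)$ | Worst-case causal sample complexity | Reference |
|---|---|---|
| $n+1$ | $\Theta(1)$ | Anonymous (2026) |
| $3n\log^c(2n)$, $c\ge0$ | $\Theta(\log^*b)$ | Theorems 3.1, 4.1 |
| $3n\,2^{\sqrt{\log n}}$ | $\Theta(\log\log\log b)$ | Theorems 3.1, 4.1 |
| $3n^{1+\alpha}$, $0<\alpha<1$ | $\Theta(\log\log b)$ | Theorems 3.1, 4.1 |
| $1+n+\binom n2$ | $\Omega(\sqrt{\log b})$ | Anonymous (2026) |

Table 1: Dependence on the bag size as $b\to\infty$, with $\epsilon$ and the growth bound fixed.

### 1.2 Related work

**Bags and witnesses.** The model is due to Anonymous (2026). So is the idea of hiding unseen labels by spending a fresh mask on each new witness. Their masks are affine. Ours must be much sparser, and this determines the rate. For the classes studied here, the best earlier general bound in terms of $b$ that we know of is the label-only $O(\log b/\epsilon)$ (Sabato & Tishby, 2012; Hanneke, 2016). Li (2026) treats bags in which all instance labels are revealed, so that no selection takes place.

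**Adaptive data.** Larsen et al. (2026) show that adaptively inserted, correctly labeled examples can spoil optimal learners. Blanc & Valiant (2024) compare adaptive and oblivious corruption of a sample. Our adversary alters neither the bags nor their labels.

**Combinatorial tools.** Our random partitions adapt the construction of dense graphs without regular subgraphs by Pyber et al. (1995). The use of widely separated scales, and the three-way division of those scales in the analysis, come from that work. Tomon (2026) gives a recent construction of a similar kind. The greedy step in our learner is a packing argument in the spirit of Haussler (1995). Recursing from size $N$ to $\log N$ possible scales is familiar from private learning (Beimel et al., 2013), although no privacy constraint appears here.

## 2 PROBLEM FORMULATION

### 2.1 Bags, witnesses, and providers

Fix a countable universe $R$ and a known nonempty class $\mathcal G\subseteq2^R$. A bag is a finite set $A\subseteq R$. Under the target $G\in\mathcal G$, its label is $h_G(A)=\mathbf 1\{A\cap G\ne\varnothing\}$.

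Training bags are i.i.d. from an unknown distribution. Each comes with its label and, if positive, a witness in $A\cap G$. A *causal* provider selects the witness using the target, the distribution, the current bag, earlier records, and its own coins. The error of a predictor is its probability of mislabeling a fresh bag, for which no witness is given.

Let $m_{\rm cau}(\epsilon;b)$ be the least sample size at which some learner has error at most $\epsilon$ with probability at least $7/8$. The guarantee must cover every target, every causal provider, and every distribution on bags of size at most $b$. Learners may be randomized and improper, and they know $b$.

For comparison, suppose the provider is *memoryless*, using one fixed randomized rule on each bag. Then every countable class of VC dimension at most two is learnable from $O(1/\epsilon)$ records, whatever the bag size. This follows from robust learning (Montasser, 2026) through the reduction of Anonymous (2026, Proposition 2.1 and the proof of Corollary C.2). Our proofs do not use this fact.

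### 2.2 Growth profiles

The *trace* of $G$ on $Q\subseteq R$ is $G\cap Q$. The growth function is
$$\Pi(n)=\max_{|Q|\le n}\big|\{G\cap Q:G\in\mathcal G\}\big|.$$

A *profile* is a nondecreasing function $\varphi:[1,\infty)\to[3,\infty)$ with $\varphi(x)=O(x^\alpha)$ for some $\alpha<1$. A class *obeys* $\varphi$ if $\Pi(n)\le n\varphi(n)$ for all integers $n\ge1$. We write $\log$ for the base-two logarithm. All implicit constants may depend on $\varphi$, but on nothing else.

Put $\Phi(x)=\varphi(x)+\log x$. Fix $\gamma\in(0,1)$ and $x_0\ge3$ such that $\Phi(x)\le x^\gamma$ for $x\ge x_0$. Define
$$\Phi^*(x)=\min\{k\ge0:\Phi^{(k)}(x)\le x_0\},$$
where $\Phi^{(k)}$ is the $k$-fold iterate. The function $\Phi^*$ is finite, nondecreasing, and unbounded. It satisfies
$$\Phi^*(x)=1+\Phi^*(\Phi(x))\qquad(x>x_0),\tag{1}$$
$$\Phi^*(x^c)\le\Phi^*(x)+O(1+\log c)\qquad(x,c\ge1).\tag{2}$$
Inequality (2) holds because each iteration above $x_0$ multiplies the logarithm by at most $\gamma$.

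If $\varphi$ is at most polylogarithmic, then $\Phi(\Phi(x))\le\log x\le\Phi(x)$ for large $x$, so $\Phi^*(b)=\Theta(\log^*b)$. In the other two new rows of Table 1, an iteration shrinks $\log\log x$, respectively $\log x$, by a constant factor.

## 3 A LOWER BOUND FOR EVERY GROWTH PROFILE

**Theorem 3.1** (Lower bound). *For every profile $\varphi$, there is a countable class that obeys $\varphi$, has VC dimension at most two, and satisfies*
$$m_{\rm cau}(\epsilon;b)=\Omega\big(\Phi^*(b)/\epsilon\big)$$
*for all sufficiently large $b$ and all $0<\epsilon\le1/16$. Deterministic providers suffice.*

Taking $\varphi\equiv3$ gives the main example.

**Corollary 3.2** (Linear growth). *Some countable class with $\Pi(n)\le3n$ and VC dimension at most two has $m_{\rm cau}(\epsilon;b)=\Omega(\log^*b/\epsilon)$ in the same range. On arbitrary finite bags, it is not PAC learnable from causal witnesses.*

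### 3.1 Sparse partitions

We start with a class that can hide labels for $k$ replies and extend it by one reply. The new class contains many copies of the old one. The first reply names a random copy, and later replies stay inside that copy.

Each new target must belong to several copies, since any of its positive bags could arrive first. However, a target that belongs to two copies can create an additional trace. We therefore need every target to be shared, while any $u$ copies share only $O(u)$ targets.

Index the copies by $\Omega=[q]\times[M]$, with rows $\Omega_i=\{i\}\times[M]$. A partition of $\Omega$ is *$K$-balanced* if every cell has exactly $K$ points in every row. It is *balanced* if this holds for some $K\ge1$. For partitions $P_1,\dots,P_d$ and a set $U\subseteq\Omega$, let
$$\operatorname{col}(U)=\big|\{(a,\Gamma):\Gamma\in P_a,\ |\Gamma\cap U|\ge2\}\big|.$$
A nonempty set $U$ is *sparse* if $\operatorname{col}(U)\le2|U|-2$ and, when $|U|=3$, also $\operatorname{col}(U)\le3$.

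**Lemma 3.3** (Sparse partitions). *Let $q\ge1$, $d\ge2$, and $B=3qd$.*

1. *For every integer $N\ge3$ and $M=NB^{18}$, there are $d$ balanced partitions for which every nonempty set of size at most $N$ is sparse.*
2. *For $M=B^{20^d}$, there are $d$ balanced partitions for which every nonempty set is sparse.*

In the second part, the cell sizes of different partitions are widely separated. For a given $U$, the fine partitions together contribute at most $5|U|/4$. The coarse ones have very few cells. At most one partition lies in between, and it contributes at most $|U|/2$. Appendix A gives the proof.

### 3.2 The target family and provider

Fix $q\ge1$. A *system* consists of the following data:

- a finite set $X$ of target names;
- a finite universe $R$, which is the disjoint union of *designated bags* $A_1,\dots,A_q$;
- for each $x\in X$, a set $G_x\subseteq R$ and a vector $S(x)\in\{0,1\}^q$, such that $G_x\cap A_i=\varnothing$ whenever $S_i(x)=0$;
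- a prior on $X$ under which $S(x)$ is uniform.

Its *size* is $\max\{|X|,|R|\}$. The initial system has $X=\{0,1\}^q$ with the uniform prior, $S(x)=x$, and $R=\varnothing$.

**The lift.** Take balanced partitions $(P_x)_{x\in X}$ of $\Omega$, one for each name. Let $i(\omega)$ denote the row of $\omega$, and let $\star$ be a new symbol. Define
$$X'=\{(x,\Gamma):x\in X,\ \Gamma\in P_x\},\qquad R'=\Omega\times(R\cup\{\star\}),$$
$$G_{(x,\Gamma)}=\{\omega\in\Gamma:S_{i(\omega)}(x)=1\}\times(G_x\cup\{\star\}),\tag{3}$$
$$A_i'=(\Omega\times A_i)\cup(\Omega_i\times\{\star\}).$$
Set $S(x,\Gamma)=S(x)$. The new prior draws $x$ from the old prior and then draws $\Gamma$ uniformly from $P_x$.

If $S_i(x)=0$, the target (3) avoids both parts of $A'_i$. If $S_i(x)=1$, it meets $\Omega_i\times\{\star\}$, because $\Gamma$ meets every row. Thus the lift is a system, and the label of $A_i'$ is exactly $S_i$.

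**The provider.** For a system obtained by $k\ge1$ lifts, we define the replies to the first $k$ positive designated arrivals recursively, counting repetitions.

Let the target be $(x,\Gamma)$, and let the first such arrival be $A'_i$. The provider draws $\omega$ uniformly from $\Gamma\cap\Omega_i$ and returns $(\omega,\star)$. It passes the next $k-1$ such arrivals to the old system's provider for $x$. Whenever that provider returns $r$, it returns $(\omega,r)$. These replies are legal by (3). Every other positive bag receives its first legal witness in a fixed order.

### 3.3 Hidden labels, growth, and size

**Proposition 3.4** (Hidden labels). *Draw the target from the prior of a system obtained by $k$ lifts. Fix indices $i_1,\dots,i_j$ with $j\le k$, and a vector $s$ with $s_{i_1}=\dots=s_{i_j}=1$. Given $S=s$, the joint law of the replies to $A_{i_1},\dots,A_{i_j}$ does not depend on $s$.*

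Let $f(n)$ be the largest number of distinct *nonempty* traces that a system has on at most $n$ instances. Call the system *thin* if
$$f(n)\le n\varphi(n)-2\quad(n\ge1),\qquad f(3)\le6.\tag{4}$$
The initial system is thin. The slack of two in (4) pays for the targets shared between copies, so the growth bound does not deteriorate under repeated lifting.

**Proposition 3.5** (Cost of one lift). *Every thin system of size $\sigma$ has a thin lift whose size $\sigma'$ satisfies $\Phi^*(\sigma')\le\Phi^*(\sigma)+O(1)$. The constant is independent of $q$.*

After $q$ lifts, the provider can hide unseen labels for $q$ replies, and the size satisfies $\Phi^*(\sigma)=O(q)$. Bags of size $b$ thus allow $q=\Omega(\Phi^*(b))$. Appendix B proves both propositions and derives Theorem 3.1.

## 4 A MATCHING UPPER BOUND IN THE BAG SIZE

**Theorem 4.1** (Upper bound). *Let $\mathcal G$ obey a profile $\varphi$, and let bags have size at most $b$. For every $m\ge1$, a deterministic learner using $2m$ records has expected error*
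$$O\!\left(\frac{\Phi^*(b)+\log(2m+1)}{m}\right)$$
*against every causal provider. Hence, for $0<\epsilon\le1/16$,*
$$m_{\rm cau}(\epsilon;b)=O\!\left(\frac{\Phi^*(b)+\log(1/\epsilon)}{\epsilon}\right).$$

### 4.1 Replacing an instance set by a smaller one

Given a query bag, form the *pool*: the multiset of $n=2m+1$ bags consisting of the training bags and the query. All ties below are broken by fixed enumerations.

Say that $Q\subseteq R$ *misses* a bag $A$ if $A\cap G\ne\varnothing$ but $A\cap G\cap Q=\varnothing$. The trace $G\cap Q$ correctly labels every bag that $Q$ does not miss. The learner therefore seeks a small set that misses few bags.

**Lemma 4.2** (Cores). *For every finite $Q$, bag $A$, and integer $t\ge1$, there is a set $\operatorname{core}(A,Q,t)\subseteq A$ of size less than $t$ such that, for every $r\in A$, the list*
$$\mathcal L(A,Q,t,r)=\{H\cap Q:H\in\mathcal G,\ r\in H,\ H\cap\operatorname{core}(A,Q,t)=\varnothing\}$$
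*has at most $\Pi(|Q|+t)/t$ members.*

On a positive bag, either the core contains a positive instance, or every legal witness places $G\cap Q$ in a short list. Repeatedly taking cores of all pool bags gives the following consequence.

**Lemma 4.3** (Refinement). *Fix the pool and a set $Q$ with $|Q|\le N$, where $N\ge1$. There are a sequence $Q=Q_0,Q_1,\dots,Q_{J+1}=\varnothing$ and sets $\operatorname{Ref}_N(Q;A,r)$, one for each pool bag $A$ and each $r\in A$, with these properties.*

1. *They do not depend on the target, and $|\operatorname{Ref}_N(Q;A,r)|\le3n^2(2+\log N)\,\varphi(6nN)$.*
2. *For every target $G$ and every $0\le a\le J$, if $Q_{a+1}$ misses $A$ and $r\in A\cap G$, then each pool bag missed by $\operatorname{Ref}_N(Q;A,r)$ is also missed by $Q_a$.*

### 4.2 The learning algorithm

Define size budgets by
$$N_0=nb,\qquad N_{j+1}=3n^3(2+\log N_j)\,\varphi(6nN_j).\tag{5}$$

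**Lemma 4.4** (Number of levels). *There is a constant $C$ such that $N_k\le n^C$ for some $k=O(1+\Phi^*(b))$.*

Fix such a $k$ and put $g=\lceil6k+24\ln n\rceil$.

**First half: use the witnesses.** Let $Z_0$ be the union of the pool, and initialize $Z_1=\dots=Z_k=\varnothing$. Process the first $m$ records in order. On a positive record $(A,r)$, update
$$Z_{j+1}\leftarrow Z_{j+1}\cup\operatorname{Ref}_{N_j}(Z_j;A,r)\qquad(0\le j<k).$$
All right-hand sides use the sets from before this record. There are at most $n$ updates, so $|Z_j|\le N_j$ throughout.

**Second half: use the labels.** Each trace $T$ of $\mathcal G$ on $Z_k$ gives a labeling $A\mapsto\mathbf 1\{A\cap T\ne\varnothing\}$. Let $\mathcal H$ contain every labeling of the remaining pool bags that differs from one of these on at most $g$ bags. Predict the query label by the one-inclusion rule for $\mathcal H$, trained on the last $m$ labels.

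### 4.3 Proof sketch

Call a set *good* if it misses at most $g$ unprocessed bags. Suppose $Z_j$ is good and the empty set is not. In the sequence of Lemma 4.3, some good set is followed by one that is not good. The next bag is missed by the latter with probability at least $g/n$. In that event $Z_{j+1}$ becomes good, whichever witness is chosen.

With high probability, $Z_k$ is good after $m$ records. It has only polynomially many traces, so labels suffice from then on. Appendix C gives the details.

## 5 CONCLUSION AND DISCUSSION

**Limits of the earlier results.** The VC-one guarantee of Anonymous (2026) does not extend from growth $n+1$ to growth $3n$. Their $\sqrt{\log b}$ lower bound cannot be realized with any growth exponent below two. For each profile, the worst-case dependence on the bag size is $\Theta(\Phi^*(b))$.

**Scope and limitations.** The two bounds match when $\log(1/\epsilon)=O(\Phi^*(b))$, in particular for fixed $\epsilon$ and large $b$. We do not determine whether the additive $\log(1/\epsilon)/\epsilon$ term is needed. The rates are worst cases over a growth bound, and individual classes can be easier. We make no claim about running time.

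**Open questions.** What is the infimum of the constants $c$ for which growth $cn+O(1)$ permits an unlearnable class? We have shown that it is at most three. Does linear growth of the *dual* class guarantee learnability?

## SUPPLEMENTARY MATERIAL

Appendix A constructs the partitions. Appendices B and C prove the lower and upper bounds.

## A PROOF OF THE PARTITION LEMMA

**Lemma A.1** (Small sets). *Let $q\ge1$, $d\ge2$, and $B=3qd$. Let $B\le K_1\le\dots\le K_d$, where each $K_a$ divides $M$. There are $K_a$-balanced partitions $P_a$ with the following property. For every $j\in[d]$ and every nonempty $U$ with $|U|\le M/K_j^{18}$, the partitions $P_1,\dots,P_j$ contribute less than $5|U|/4$ to $\operatorname{col}(U)$.*

*Proof.* Independently for each $a$, choose a uniformly random map $p_a:\Omega\to[M/K_a]$ among those taking each value exactly $K_a$ times on each row. Let $P_a$ consist of its fibers.

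Singletons contribute nothing. Fix $j$ and an integer $2\le u\le M/K_j^{18}$. Write $K=K_j$ and $t=\lceil5u/4\rceil$.

Suppose a set $U$ of size $u$ violates the claim. Select $t$ contributing cells and two points of $U$ in each. This gives $t$ distinct equations $p_a(\omega)=p_a(\omega')$ with $a\le j$. Equations with the same $a$ involve disjoint pairs.

For a fixed family of such equations, expose the values one at a time. At most $u\le M/2$ values of each map are exposed. A new point therefore takes any specified value with conditional probability at most $K/(M-u)\le2K/M$. So the family holds with probability at most $(2K/M)^t$.

There are at most $(eqM/u)^u$ choices of $U$. For each, there are at most $(edu^2/(2t))^t\le(edu/2)^t$ families. Since $eq\le K$, $ed\le K$, and $K^2u/M\le1$, the probability of a violation is at most
$$\left(\frac{KM}{u}\right)^u\left(\frac{K^2u}{M}\right)^{5u/4}=\left(K^{7/2}\Big(\frac uM\Big)^{1/4}\right)^u\le K^{-u}.$$
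The sum over $j\le d$ and $u\ge2$ is at most $2d/B^2<1$. ∎

*Proof of Lemma 3.3.* First note that a nonempty set of size $u$ with $\operatorname{col}(U)<5u/4$ is sparse. For $u=1,2,3$, the count is at most $0,2,3$, respectively. For $u\ge4$, we have $5u/4\le2u-2$.

For part 1, apply Lemma A.1 with every $K_a=B$ and with $j=d$.

For part 2, take $K_a=B^{20^{a-1}}$, so that $M=K_d^{20}$. Let $u=|U|$. If $u\le K_d^2$, apply Lemma A.1 with $j=d$.

Otherwise $u>B^2\ge36$, and there is a least $j$ with $u>M/K_j^{18}$. We divide the partitions into three groups.

- Those with $a<j$ contribute at most $5u/4$ in total, by Lemma A.1.
- The partition $P_j$ contributes at most $u/2$, since its cells are disjoint.
- Each $P_a$ with $a>j$ has $M/K_a\le M/K_j^{20}<u/B^2$ cells. Together these contribute at most $du/B^2\le u/18$.

The total is at most $65u/36$, which is at most $2u-2$ for $u\ge36$. ∎

## B PROOFS FOR THE LOWER BOUND

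### B.1 The replies hide the labels

*Proof of Proposition 3.4.* We induct on $k$. There is nothing to prove when $j=0$, which covers $k=0$.

Let $j\ge1$, and write the target as $(x,\Gamma)$. Condition on $x$ and on the coins of the inner provider. The cell $\Gamma$ is uniform in $P_x$, and all cells have equally many points in $\Omega_{i_1}$. Hence the selected $\omega$ is uniform on $\Omega_{i_1}$.

Given $S=s$, the point $\omega$ is therefore uniform on this row and independent of the inner replies to $i_2,\dots,i_j$. By induction, the law of those replies does not depend on $s$. The outer replies are a fixed function of $\omega$ and the inner replies. ∎

### B.2 Growth and size

*Proof of Proposition 3.5.* Put $d=|X|$, $B=3qd$, and $M_0=B^{20^d}$. Since $S$ is uniform, $\sigma\ge d\ge2^q\ge q+1$.

Let $N$ be the least integer $N\ge3$ such that $N=M_0$ or $\varphi(N)\ge\sigma+2$. If $N=M_0$, lift using part 2 of Lemma 3.3. Otherwise use part 1 with this $N$. In both cases $M\le NB^{18}$.

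**Growth.** Let $Q\subseteq R'$ have exactly $n\ge1$ elements. Since $n\varphi(n)-2$ is increasing, it suffices to bound the number of nonempty traces on $Q$ by this quantity.

Suppose first that $\varphi(n)\ge\sigma+2$. An instance $(\omega,r)$ lies in at most $d$ targets, because $\omega$ lies in one cell of each $P_x$. There are therefore at most $nd\le n\varphi(n)-2$ nonempty traces.

Now suppose that $\varphi(n)<\sigma+2$. Write
$$Q=\bigcup_{\omega\in U}\{\omega\}\times Q_\omega,\qquad n_\omega=|Q_\omega|\ge1.$$
Either part 2 was used, or $|U|\le n<N$. In both cases $U$ is sparse.

A target $(x,\Gamma)$ with $\Gamma\cap U=\varnothing$ has empty trace. There are $\operatorname{col}(U)$ names with $|\Gamma\cap U|\ge2$. If $\Gamma\cap U=\{\omega\}$, the trace is either empty or
$$\{\omega\}\times\big((G_x\cup\{\star\})\cap Q_\omega\big).$$
For fixed $\omega$, this gives at most $f(n_\omega)$ nonempty traces if $\star\notin Q_\omega$, and at most $f(n_\omega-1)+1$ otherwise. Here $f$ refers to the old system, and $f(0)=0$. By (4) and $\varphi\ge3$, both quantities are at most $n_\omega\varphi(n)-2$. The total is at most
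$$\sum_{\omega\in U}\big(n_\omega\varphi(n)-2\big)+2|U|-2=n\varphi(n)-2.$$

**Triples.** When $n=3$, the set $U$ is always sparse, since $N\ge3$. The same decomposition applies. One instance has at most one nonempty trace, and two instances have at most three. For $|U|=1,2,3$, the totals are thus at most $\max\{6,4\}$, $3+1+2$, and $3+3$, respectively. The lift is thin.

**Size.** We have $B\le3\sigma^2$ and $N\ge3$, so
$$\sigma'\le\max\{dM,\ qM(\sigma+1)\}\le\sigma^2N(3\sigma^2)^{18}\le\max\{\sigma,N\}^{57}.$$
By (2) and $N\le(N-1)^2$, it remains to show that $\Phi^*(N-1)\le\Phi^*(\sigma)+O(1)$.

This is immediate if $N-1\le x_0$. Otherwise $N-1\ge3$, and the minimality of $N$ gives $\varphi(N-1)<\sigma+2$. Put $y=\Phi(N-1)$. Then $y\le N-1$ and $y\le\sigma+2+\log M_0$. Since $\log M_0\le20^\sigma\log(3\sigma^2)$,
$$\Phi(y)\le\sigma+2+\log(\sigma+2+\log M_0)=O(\sigma).$$
As $\sigma\ge2$, this is at most $\sigma^{O(1)}$. By (2),
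$$\Phi^*(N-1)\le2+\Phi^*(\Phi(y))\le\Phi^*(\sigma)+O(1).\qquad∎$$

### B.3 From hidden labels to sample complexity

*Proof of Theorem 3.1.* For each $q\ge1$, apply Proposition 3.5 to the initial system $q$ times. Call the result block $q$, and let $\sigma_q$ be its size. By (2), there is a constant $C_1$ with
$$\Phi^*(\sigma_q)\le\Phi^*(2^q)+O(q)\le C_1q.$$

Place the blocks on disjoint universes, and let $\mathcal G$ contain the targets of all blocks. Each target lies in one block, so the numbers of nonempty traces add across blocks. By (4), $\mathcal G$ obeys $\varphi$. A triple inside one block has at most six nonempty traces, and any other triple has at most four. No triple is shattered.

For large $b$, set $q=\lceil\Phi^*(b)/C_1\rceil-1\ge1$. Then $\Phi^*(\sigma_q)<\Phi^*(b)$, so $\sigma_q<b$. Give each designated bag of block $q$ probability $16\epsilon/q$, and put the remaining mass on the empty bag. Draw the target from that block's prior, and use the provider of Section 3.2.

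Consider any learner with $m\le q/(128\epsilon)$ records. The expected number of designated arrivals is at most $q/8$. With probability at least $3/4$, there are at most $q/2$ of them.

Condition on such a sequence of bags and on its labels. By Proposition 3.4, the witnesses have the same law for every compatible value of $S$. The labels of the unseen designated bags, of which there are at least $q/2$, therefore remain fair bits given the whole transcript.

Let $F\in[0,1]$ be the returned predictor's average error over the $q$ designated bags. We have shown that
$$\mathbb EF\ge\tfrac34\cdot\tfrac12\cdot\tfrac12=\tfrac3{16}.$$
Since $\mathbb EF\le\frac1{16}+\frac{15}{16}\Pr[F>1/16]$, it follows that $\Pr[F>1/16]\ge2/15>1/8$. The population error is at least $16\epsilon F$, so it exceeds $\epsilon$ with probability greater than $1/8$.

By averaging, this remains true for some fixed target and some fixed value of the provider's coins. Thus
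$$m_{\rm cau}(\epsilon;b)>\frac q{128\epsilon}=\Omega\big(\Phi^*(b)/\epsilon\big).\qquad∎$$

## C PROOFS FOR THE UPPER BOUND

### C.1 Cores and refinement

*Proof of Lemma 4.2.* Start with an empty core. While some $r\in A$ has a list with more than $\Pi(|Q|+t)/t$ members, add the first such $r$ to the core.

Suppose that $t$ elements $r_1,\dots,r_t$ are added. For each $j$, consider the targets that contain $r_j$ and omit $r_1,\dots,r_{j-1}$. They have more than $\Pi(|Q|+t)/t$ traces on $Q$. Targets associated with different $j$ have different traces on $\{r_1,\dots,r_t\}$. This gives more than $\Pi(|Q|+t)$ traces on $Q\cup\{r_1,\dots,r_t\}$, a contradiction. ∎

*Proof of Lemma 4.3.* Put $J=\lceil\log N\rceil$ and $t_a=2^{J-a}$ for $0\le a\le J$. Starting from $Q_0=Q$, define
$$Q_{a+1}=\bigcup_{A\text{ in the pool}}\operatorname{core}(A,Q_a,t_a).$$
Then $|Q_a|\le2nt_a$ for $a\le J$. Since $t_J=1$, the set $Q_{J+1}$ is empty. By Lemma 4.2 and $t_a\le2N$,
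$$|\mathcal L(A,Q_a,t_a,r)|\le\Pi(3nt_a)/t_a\le3n\,\varphi(6nN).$$

To form $\operatorname{Ref}_N(Q;A,r)$, go through every $a\le J$, every $T\in\mathcal L(A,Q_a,t_a,r)$, and every pool bag $A'$ that meets $T$. Include the first element of $A'\cap T$. The size bound follows from $J+1\le2+\log N$.

Suppose that $Q_{a+1}$ misses $A$ and that $r\in A\cap G$. The set $\operatorname{core}(A,Q_a,t_a)$ lies in $A\cap Q_{a+1}$, so $G$ avoids it. Hence $T=G\cap Q_a$ belongs to $\mathcal L(A,Q_a,t_a,r)$.

Every positive pool bag $A'$ that is not missed by $Q_a$ meets this $T$. The refinement contains an element of $A'\cap T\subseteq A'\cap G$, and so does not miss $A'$. ∎

### C.2 The number of levels

*Proof of Lemma 4.4.* Write (5) as $N_{j+1}=\Psi(N_j)$, and put $\theta=(1+\gamma)/2$. Choose a large constant $C\ge8$ with $3^C\ge x_0$. For $N>n^C$, we have $n<N^{1/C}$ and $N>3^C$. If $C$ is large enough, then
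$$\Psi(N)\le18N^{\gamma+4/C}(2+\log N)\le N^\theta.\tag{6}$$
In the same range $6n\le N$, so
$$\Psi(N)\le3n^3\,\Phi(N^2)^2\le\max\{9n^6,\ \Phi(N^2)^4\}.\tag{7}$$
Note that $9n^6\le n^C$.

Start from a value $N>n^C$, and stop as soon as the sequence is at most $n^C$. Until it stops, the following happens in order.

- By (6), $O(1)$ steps reach a value at most $\sqrt N$.
- By (7), one more step reaches a value at most $\Phi(N)^4$.
- By (6), another $O(1)$ steps reach a value at most $\Phi(N)$.

By (1), each such phase lowers $\Phi^*$ by at least one. Since $n^C\ge x_0$, the sequence stops after $O(\Phi^*(N_0))$ steps.

If $b\le n$, then $N_0\le n^2$ and $k=0$ suffices. Otherwise $N_0\le b^2$, and (2) gives $\Phi^*(N_0)\le\Phi^*(b)+O(1)$. ∎

### C.3 The risk bound

We use the following theorem of Haussler et al. (1994). A binary class of VC dimension $v$ has a deterministic *one-inclusion rule* with this guarantee. Take any $m+1$ points, with repetitions allowed, labeled by a member of the class and presented in uniformly random order. Given the first $m$ labels, the rule errs on the last point with probability at most $2v/(m+1)$.

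*Proof of Theorem 4.1.* We have $g=O(\Phi^*(b)+\log n)$. The claim is trivial if $g>n$, so assume $g\le n$.

Fix the target and the distribution. Condition on the provider's coins and on the pool as a multiset. The order of the pool, with the query last, is uniformly random. By causality, the first $t$ records and the resulting sets $Z_j$ are determined by the first $t$ bags. Given those bags, the rest of the pool is still in uniformly random order.

**Progress.** Call a set good if it misses at most $g$ unprocessed pool members, counted with multiplicity. The sets $Z_j$ only grow and the unprocessed part only shrinks, so a good $Z_j$ stays good. The set $Z_0$ misses nothing. Let $\ell$ be the largest index for which $Z_\ell$ is good.

Suppose $\ell<k$ before one of the first $m$ records. The empty set is not good, since otherwise $Z_k$ would be good. The sequence of Lemma 4.3 for $Z_\ell$ therefore has an index $a$ such that $Q_a$ is good and $Q_{a+1}$ is not.

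With conditional probability at least $g/n$, the next bag is missed by $Q_{a+1}$. Such a bag is positive. For every legal witness, part 2 of Lemma 4.3 shows that the update makes $Z_{\ell+1}$ good.

The final value of $\ell$ thus stochastically dominates $\min\{k,Y\}$, where $Y\sim\operatorname{Bin}(m,g/n)$. We have $\mathbb EY\ge g/3\ge2k$. The Chernoff bound gives
$$\Pr[Z_k\text{ is not good after }m\text{ records}]\le e^{-\mathbb EY/8}\le e^{-g/24}\le1/n.$$

**Prediction.** Since $|Z_k|\le n^C$, the number $L$ of traces on $Z_k$ is $n^{O(1)}$. If $\mathcal H$ shatters $v$ bags, then
$$2^v\le L\sum_{i\le g}\binom vi\le L\,2^g\sum_{i=0}^v\binom vi2^{-i}=L\,2^g(3/2)^v.$$
Hence $v=O(g+\log n)$.

Condition also on the first $m$ records. The class $\mathcal H$ is now fixed, and the remaining $m+1$ bags are in uniformly random order. If $Z_k$ is good, the trace $G\cap Z_k$ mislabels at most $g$ of them, so their true labeling belongs to $\mathcal H$. The one-inclusion guarantee then applies.

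Removing all conditioning, the expected error is at most
$$\frac1n+O\!\left(\frac{g+\log n}{m+1}\right)=O\!\left(\frac{\Phi^*(b)+\log n}{m}\right).$$

Finally, take $m=\lceil C'(\Phi^*(b)+\log(1/\epsilon))/\epsilon\rceil$ for a sufficiently large constant $C'$. The expected error is then at most $\epsilon/8$, and Markov's inequality gives the stated bound on $m_{\rm cau}(\epsilon;b)$. ∎
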